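# The complexity of the minimum-norm solution of pseudomonotone equilibrium problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent extragradient methods approximate the solution of least norm, usually without a rate. We determine, up to one logarithmic factor, the best worst-case rate for pseudomonotone Lipschitz-type equilibrium problems that satisfy an error bound with a general modulus. The inertial subgradient extragradient algorithm of Zeghad and Daili, with suitable control sequences, attains this rate without knowing the modulus. For monotone Lipschitz variational inequalities and for smooth convex minimization we obtain upper and lower bounds that match up to constants. Under a Hölder error bound of order $p$, the three optimal exponents are $1/(4p-2)$, $1/(2p)$ and $1/p$. The lower bounds cover randomized methods. They require an infinite-dimensional space and an error bound modulus no smaller than an absolute constant.

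*Keywords:* Equilibrium problem, pseudomonotone bifunction, minimum-norm solution, error bound, oracle complexity.

*AMS Subject Classification 2010:* 90C33, 47J25, 65K15, 90C60.

## 1 Introduction

Let $\mathscr S$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $B$ be a bifunction. We study the equilibrium problem [2]

$$\text{find } v\in\mathscr S \text{ such that } B(v,t)\ge0\quad\forall t\in\mathscr S. \tag{1}$$

Its solution set is denoted by $\Sigma$, and the solution of least norm by $r=P_\Sigma(0)$.

For pseudomonotone $B$, the extragradient method [14] can be made strongly convergent by adding an anchoring term of Halpern type [7]; see [8, 13]. Zeghad and Daili [17] apply a self-adaptive subgradient extragradient step at the point

$$s_m=(1-\delta_m)\big(v_m+\gamma_m(v_m-v_{m-1})\big).$$

They prove that $v_m\to r$, assuming among other conditions that $\delta_m\to0$ and $\sum\delta_m=\infty$. Their experiments improve as $\delta_m$ decays faster, and their comparisons with other methods use the summable weights $1/(20(m+1)^2)$, which their theorem excludes. This raises a basic question. Is anchoring an inefficient way to reach $r$, or is $r$ expensive for every method?

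Some regularity is needed for any effective rate to exist [10, 18]. The usual assumption is an error bound. Under a linear error bound, the extragradient method for a monotone variational inequality converges linearly to *some* solution [15]. Less is known about a prescribed solution.

- For convex feasibility problems with a linear error bound, Pang [11] proved the rate $O(N^{-1/2})$ for Haugazeau's method. He also gave lower bounds in a model that generalizes that method.
- For convex bilevel minimization, Zhang et al. [18] obtained nearly optimal bounds for making both objective values small, and upper bounds under Hölder error bounds.
- Upper bounds for hierarchical variational inequalities are given in [5].

These results do not determine the optimal rate for (1).

The purpose of this paper is to find that rate. Suppose that $\|r\|\le R$, and that a point at distance $d$ from $\Sigma$ has residual at least $d/\kappa(d)$, where $\kappa$ is nonincreasing (Definition 2). Put

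$$\varphi_{\rm p}(k,N)=\frac{k}{\sqrt N},\qquad \varphi_{\rm m}(k,N)=\sqrt{\frac kN},\qquad \varphi_{\rm c}(k,N)=\frac{\sqrt k}{N},$$

and, for $*\in\{{\rm p,m,c}\}$,

$$E_*(N)=\min\Big\{R,\ \inf_{\eta>0}\max\big\{\sqrt{R\eta},\ R\,\varphi_*(\kappa(\eta),N)\big\}\Big\}. \tag{2}$$

We prove the following statements about the error after $N$ queries. The lower bounds assume $\dim\mathscr H=\infty$ and $\kappa\ge220$.

1. On pseudomonotone Lipschitz-type problems, the algorithm of [17] with $\delta_m=1/(m+1)$ and inertial terms of size $O(m^{-3/2})$ has error $O(E_{\rm p}(N))$ (Theorem 1).
2. No deterministic or randomized method improves on this by more than a factor $O(\log N)$, even for unconstrained Lipschitz equations (Theorem 2).
3. The optimal error is of order exactly $E_{\rm m}(N)$ for monotone Lipschitz variational inequalities, and $E_{\rm c}(N)$ for smooth convex minimization (Theorem 3).

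Thus, under a Hölder error bound of order $p>1$, weakening monotonicity to pseudomonotonicity changes the optimal exponent.

The lower bounds use the classical device of revealing one direction per query [9], in the robust form that handles randomization [4, 16]. The main difficulty is to hide the solution while keeping a global error bound and pseudomonotonicity, which is not preserved under sums. We do this with the normal field of a nested family of convex sets that share a face (Lemma 8).

Section 2 collects definitions and lemmas. Section 3 analyzes the algorithm, and Section 4 proves the lower bound. Section 5 treats monotone variational inequalities and convex minimization. Section 6 illustrates the rates, and Section 7 concludes.

## 2 Basic definitions and lemmas

We write $P_C$ for the projection onto a closed convex set $C$, $d_C$ for the distance to $C$, and $a_+=\max\{a,0\}$. The numbers $L,R>0$ are fixed throughout.

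**Definition 1.** For a continuous convex function $h$ on $\mathscr H$ and $\rho>0$, let

$$J_{\rho h}(x)=\arg\min_{t\in\mathscr S}\Big(\rho h(t)+\tfrac12\|t-x\|^2\Big).$$

**Lemma 1.** *For all $x\in\mathscr H$ and $\rho,\rho'>0$, we have $\|x-J_{\rho h}x\|\ge\min\{1,\rho/\rho'\}\,\|x-J_{\rho'h}x\|$.*

*Proof.* Call the two norms $a$ and $a'$. Monotonicity of the subdifferential of $h$ restricted to $\mathscr S$, together with the Cauchy–Schwarz inequality, gives $(a/\rho-a'/\rho')(a-a')\le0$. Hence $a\ge a'$ or $a/\rho\ge a'/\rho'$. □

**Definition 2.** The residual of (1) at $x\in\mathscr H$ is

$$\operatorname{res}(x)=\|x-J_{L^{-1}B(x,\cdot)}(x)\|.$$

Let $\kappa:(0,\infty)\to[1,\infty)$ be nonincreasing. The problem satisfies the *error bound with modulus $\kappa$* if

$$d_\Sigma(x)\le\kappa(d_\Sigma(x))\operatorname{res}(x)\quad\text{whenever } d_\Sigma(x)>0. \tag{3}$$

A constant $\kappa$ gives the linear error bound. The choice $\kappa(d)=\kappa_0\max\{1,d^{1-p}\}$ with $p\ge1$ gives the Hölder error bound of order $p$.

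If $B(v,t)=\langle\Psi(v),t-v\rangle$, then $\operatorname{res}(x)=\|x-P_{\mathscr S}(x-\Psi(x)/L)\|$. For $\mathscr S=\mathscr H$ this equals $\|\Psi(x)\|/L$.

**Lemma 2.** *Suppose that $\Sigma$ is nonempty, closed and convex, that $\|r\|\le R$, and that (3) holds. Then for all $x\in\mathscr H$ and $\eta>0$,*

$$\langle r,r-x\rangle\le R\big(\eta+\kappa(\eta)\operatorname{res}(x)\big).$$

*Proof.* Since $\langle r,P_\Sigma x-r\rangle\ge0$, the left side is at most $\langle r,P_\Sigma x-x\rangle\le R\,d_\Sigma(x)$. If $d_\Sigma(x)>\eta$, then (3) gives $d_\Sigma(x)\le\kappa(\eta)\operatorname{res}(x)$. □

**Definition 3.** A *query* at $v\in\mathscr H$ returns the whole function $B(v,\cdot)$. For a variational inequality this is the vector $\Psi(v)$. When $\Psi=\nabla f$, the value $f(v)$ is returned too. A *method* chooses its queries and its output as measurable functions of a random seed and the previous answers. It may know $\mathscr S$, $L$, $R$ and $\kappa$.

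Memory and auxiliary computations are unrestricted. In particular, one query pays for any number of proximal subproblems involving $B(v,\cdot)$.

**Lemma 3** ([15]; [1, Theorem 4.4])**.** *Let $A$ be $2L$-Lipschitz and $\lambda L$-strongly monotone on $\mathscr H$, where $0<\lambda\le1$. Let $x^*$ solve its variational inequality on $\mathscr S$. From any $z\in\mathscr S$, the extragradient method finds $z'\in\mathscr S$ with $\|z'-x^*\|\le\|z-x^*\|/5$ in $O(1/\lambda)$ evaluations of $A$. If $A$ is a gradient, the accelerated projected gradient method does so in $O(1/\sqrt\lambda)$ evaluations. The implied constants are absolute.*

The second assertion is the bound of [1] on function values, combined with strong convexity.

## 3 Algorithm and convergence analysis

We assume the following conditions.

$(H_1)$ For $v,t\in\mathscr S$, $B(v,t)\ge0$ implies $B(t,v)\le0$.

$(H_2)$ For $v,t,w\in\mathscr H$,
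$$B(v,t)+B(t,w)\ge B(v,w)-\tfrac L2\big(\|v-t\|^2+\|t-w\|^2\big).$$

$(H_3)$ For $v\in\mathscr H$, the function $B(v,\cdot)$ is convex and continuous on $\mathscr H$, and $B(v,v)=0$.

$(H_4)$ The set $\Sigma$ contains a point of norm at most $R$, and (3) holds.

**Remark 1.** No weak continuity is assumed. The set $\Sigma$ is still closed and convex, because it equals $\{q\in\mathscr S:B(t,q)\le0\ \forall t\in\mathscr S\}$. One inclusion is $(H_1)$. Conversely, let $q$ lie in this set, let $t\in\mathscr S$, and put $q_\tau=q+\tau(t-q)$. By $(H_3)$ and $(H_2)$,

$$\tau B(q,t)\ge B(q,q_\tau)\ge-B(q_\tau,q)-L\tau^2\|t-q\|^2\ge-L\tau^2\|t-q\|^2.$$

Dividing by $\tau$ and letting $\tau\downarrow0$ gives $B(q,t)\ge0$.

**Algorithm 1** ([17], with $\delta_m=1/(m+1)$)

**Initialization:** Choose $v_0,v_1\in\mathscr S$, $\rho_1>0$, $\zeta\in(0,1)$ and $\mu\in(0,2/(1+\zeta))$. Choose $\varepsilon_m>0$, $\sigma_m\ge0$ and $\omega_m\ge1$ with $\sum\sigma_m<\infty$ and $\sum(\omega_m-1)<\infty$.

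**Step 1:** Take $\gamma_m\ge0$ with $\gamma_m\|v_m-v_{m-1}\|\le\varepsilon_m$. Set

$$w_m=v_m+\gamma_m(v_m-v_{m-1}),\qquad s_m=\frac m{m+1}\,w_m.$$

**Step 2:** Compute $t_m=J_{\rho_mB(s_m,\cdot)}(s_m)$. Let $u_m\in\partial B(s_m,\cdot)(t_m)$ be a subgradient from the optimality condition, so that

$$\mathscr T_m=\{t:\langle s_m-\rho_mu_m-t_m,t-t_m\rangle\le0\}\supset\mathscr S.$$

**Step 3:** Compute

$$v_{m+1}=\arg\min_{t\in\mathscr T_m}\Big(\mu\rho_mB(t_m,t)+\tfrac12\|t-s_m\|^2\Big).$$

With $M=B(s_m,v_{m+1})-B(s_m,t_m)-B(t_m,v_{m+1})$, set

$$\rho_{m+1}=\min\Big\{\frac{\zeta(\|s_m-t_m\|^2+\|v_{m+1}-t_m\|^2)}{2M},\ \omega_m\rho_m+\sigma_m\Big\},$$

where the first entry is omitted if $M\le0$.

**Remark 2.** Each iteration makes two queries. We omit the stopping test $s_m=t_m$ of [17], since it can stop at a solution other than $r$.

The optimality conditions of Steps 2 and 3 give, for all $y\in\mathscr T_m$,

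$$\langle s_m-t_m,y-t_m\rangle\le\rho_m\big(B(s_m,y)-B(s_m,t_m)\big), \tag{4}$$

$$\langle s_m-v_{m+1},y-v_{m+1}\rangle\le\mu\rho_m\big(B(t_m,y)-B(t_m,v_{m+1})\big). \tag{5}$$

Add $\mu$ times (4) at $y=v_{m+1}$ to (5) at $y=r$, and use $B(t_m,r)\le0$ and the step size rule. As in [17, Lemma 5], this yields

$$\|v_{m+1}-r\|^2\le\|s_m-r\|^2-\mu_m^*\big(\|v_{m+1}-t_m\|^2+\|s_m-t_m\|^2\big), \tag{6}$$

where $\mu_m^*=\min\{\mu,2-\mu\}-\zeta\mu\rho_m/\rho_{m+1}$.

The coefficient $\mu_m^*$ is eventually positive, but the time at which this happens depends on the problem. The next lemma gives uniform control. In this section, constants depend only on $\zeta$, $\mu$, $L\rho_1$, $L\sum\sigma_m$ and $\sum(\omega_m-1)$.

**Lemma 4.** *There are constants $c>0$, $\Lambda\ge1$ and $n_0$ such that:*

*(i) for all but at most $n_0$ indices $m$,*
$$\|v_{m+1}-r\|^2\le\|s_m-r\|^2-c\operatorname{res}(s_m)^2;$$

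*(ii) for every $m$, $\|v_{m+1}-r\|\le\Lambda\|s_m-r\|$.*

*Proof.* **(i)** By $(H_2)$, $\rho_m\ge\underline\rho:=\min\{\rho_1,\zeta/L\}$. Also $\rho_{m+1}\le(\omega_m+\sigma_m/\underline\rho)\rho_m$, so

$$\rho_m\le\bar\rho:=\rho_1\exp\Big(\sum_i(\omega_i-1)+\sum_i\sigma_i/\underline\rho\Big).$$

Fix $q\in(0,1)$ with $c_0:=\min\{\mu,2-\mu\}-\zeta\mu/q>0$. If $\rho_{m+1}<q\rho_m$ holds for $k$ indices, then $\underline\rho\le q^k\bar\rho$, which bounds $k$.

At every other index, $\mu_m^*\ge c_0$. Lemma 1 gives $\|s_m-t_m\|\ge L\underline\rho\operatorname{res}(s_m)$, and (6) proves the claim.

**(ii)** Write $s,t,v,\rho$ for $s_m,t_m,v_{m+1},\rho_m$. Let $b>\|s-r\|$ and suppose that $\|t-r\|>b$. Take $y\in[r,t]$ with $\|y-r\|=b$. Since $B(y,r)\le0$, condition $(H_2)$ gives $B(s,y)-B(s,r)\ge-3Lb^2$. By convexity,

$$B(s,r)-B(s,t)\le3Lb\|t-r\|.$$

Inequality (4) at the point $r$ now gives $\|t-r\|\le(1+3\rho L)b$. Letting $b\downarrow\|s-r\|$, we obtain in all cases

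$$\|t-r\|\le(1+3\bar\rho L)\|s-r\|.$$

Next let $a>\|s-t\|$ and suppose that $\|v-t\|>a$. Take $y\in[t,v]$ with $\|y-t\|=a$. By $(H_2)$ and (4), $B(t,y)\ge-(1/\rho+L)a^2$. By convexity,

$$B(t,v)\ge-(1/\rho+L)a\|v-t\|.$$

Inequality (5) at the point $t$ gives $\|v-t\|\le(3+2\rho L)a$. Hence $\|v-t\|\le(3+2\bar\rho L)\|s-t\|$, and the triangle inequality finishes the proof. □

**Theorem 1.** *Assume $(H_1)$–$(H_4)$, $\|v_1\|\le R$ and $\varepsilon_m\le Rm^{-3/2}$. Then Algorithm 1 satisfies*

$$\|v_N-r\|\le C\,E_{\rm p}(N)\qquad\forall N\ge1,$$

*where $C$ depends only on $\zeta$, $\mu$, $L\rho_1$, $L\sum\sigma_m$ and $\sum(\omega_m-1)$.*

*Proof.* Fix $N$ and $\eta>0$. Put $X_m=m\|v_m-r\|$, so that $X_1\le2R$. We have

$$(m+1)(s_m-r)=m(w_m-r)-r,\qquad m\|w_m-r\|\le X_m+m\varepsilon_m. \tag{7}$$

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and Lemma 2 give

$$(m+1)^2\|s_m-r\|^2\le(X_m+m\varepsilon_m)^2+2(m+1)R\big(\eta+\kappa(\eta)\operatorname{res}(s_m)\big).$$

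Call $m$ *regular* if the inequality of Lemma 4(i) holds at $m$. For regular $m<N$, subtract $c(m+1)^2\operatorname{res}(s_m)^2$ and maximize over the value of the residual. This gives

$$X_{m+1}^2\le(X_m+m\varepsilon_m)^2+D,\qquad D=2NR\eta+R^2\kappa(\eta)^2/c.$$

For $A\ge0$ we have $(A+\sqrt{kD})^2+D\le(A+\sqrt{(k+1)D})^2$. By induction, $X_m$ therefore increases along any run of consecutive regular indices below $N$ by at most

$$\sum_{m<N}m\varepsilon_m+\sqrt{ND}\le2R\sqrt N+\sqrt{ND}.$$

At each of the at most $n_0$ other indices, (7) and Lemma 4(ii) give $X_{m+1}\le\Lambda(X_m+2R)$. Consequently $X_N\le C_1(R\sqrt N+\sqrt{ND})$, and so

$$\|v_N-r\|\le C_2\Big(\sqrt{R\eta}+\frac{R\kappa(\eta)}{\sqrt N}\Big).$$

At regular indices, (7) also gives $X_{m+1}\le X_m+2R$. Hence $\|v_N-r\|\le C_3R$. Taking the infimum over $\eta$ proves the theorem. □

**Remark 3.** The algorithm uses neither $L$ nor $\kappa$. It does not need $R$ either: if $\varepsilon_m=O(m^{-3/2})$, the theorem applies with $R=\max\{\|r\|,\|v_1\|,\sup_m m^{3/2}\varepsilon_m\}$. The proof uses (3) only at the points $s_m$, which lie in a ball of radius $O(R)$.

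## 4 Lower bound for all methods

We build operators on $\mathbb R^{n+1}$ and then place them in $\mathscr H$. Write $x=(x_0,\dots,x_n)$, and let $e_0,\dots,e_n$ be the standard basis. For $\beta,\Delta>0$ put

$$Q=\{x:x_0\le\Delta,\ x_1,\dots,x_n\ge0\},\qquad o_i=12^{\,i-n-1}\beta\Delta\quad(1\le i\le n),$$

$$W_j=\{x:|x_i-o_i|<o_i/2\ \text{ for } j\le i\le n\}\quad(1\le j\le n).$$

On $W_j$ we have

$$x_i>4x_j>0\qquad(i>j). \tag{8}$$

Any two vectors of the orthant $\mathscr O=\{x:x_0\ge0,\ x_1,\dots,x_n\le0\}$ have a nonnegative inner product. Note that $x-P_Qx\in\mathscr O$ for every $x$.

**Definition 4.** A *chain with constant $K\ge1$* is a $110$-Lipschitz map $F:\mathbb R^{n+1}\to\mathbb R^{n+1}$ with a convex zero set $Z$ and the following properties.

- **(P1)** $d_Z(x)\le\|F(x)\|+\min\{2\Delta,K\|F(x)\|\}$ for all $x$.
- **(P2)** $(\Delta,\beta\Delta,\dots,\beta\Delta)\in Z$. Every $x\in Z$ with $x_0\ge\Delta/2$ has $x_i\ge\beta\Delta/4$ for all $i\ge1$.
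- **(P3)** On $W_j$, the map $F$ does not depend on $x_{j+1},\dots,x_n$, and its components with these indices vanish.

**Lemma 5.** *Let $\dim\mathscr H=\infty$, $n=2N$ and $\Delta=R/(8N\beta^2)\le R/8$. Let $F$ be a chain with constant $K$. Suppose that $\kappa\ge220$ and $\kappa(4\Delta)\ge220K$, and put $o=(R/2,o_1,\dots,o_n)$.*

*For every method making $N$ queries, there is a linear isometry $U:\mathbb R^{n+1}\to\mathscr H$ with the following property. The operator*

$$\Psi(v)=\frac L{110}\,UF(o+U^*v)$$

*is $L$-Lipschitz, its variational inequality on $\mathscr S=\mathscr H$ satisfies $(H_4)$, and the output $\hat v$ satisfies*

$$\|\hat v-r\|\ge\sqrt{R\Delta}/23$$

*with probability at least $9/10$.*

*Proof.* Let $U$ be any isometry. The Lipschitz bound is clear. For $x=o+U^*v$, we have $d:=d_\Sigma(v)=d_Z(x)$ and $\operatorname{res}(v)=\|F(x)\|/110$. By (P1), $d\le220\operatorname{res}(v)$ if $d>4\Delta$, and $d\le220K\operatorname{res}(v)$ always. This proves (3).

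Let $z=P_Z(o)$, so that $r=U(z-o)$. By (P2),

$$\|z-o\|^2\le(R/2-\Delta)^2+n\beta^2\Delta^2=(R/2-\Delta)^2+R\Delta/4\le(R/2-\Delta/2)^2.$$

Hence $\|r\|\le R$ and $z_0\ge\Delta/2$. By (P2) again, $z_i\ge\beta\Delta/4$ for all $i\ge1$.

We now choose $U$. Fix an orthonormal sequence $(b_k)_{k\ge0}$ in $\mathscr H$. We take $Ue_0=b_0$ and $Ue_j=b_{k_j}$ for suitable $0<k_1<\dots<k_n$.

Let $F_j$ be obtained from $F$ by fixing $x_i=o_i$ for $i>j$ and setting the components with those indices to zero. The corresponding operator $\Psi_j$ depends only on $k_1,\dots,k_j$. Simulate the method, answering its $j$th query with $\Psi_j$.

The finitely many random points produced before the $j$th answer depend only on the seed and on $k_1,\dots,k_{j-1}$. For $j>N$, take these to be all the queries and the output. By Bessel's inequality, their inner products with $b_k$ tend to zero almost surely as $k\to\infty$. Choose $k_j$ so that, with probability at least $1-1/(10n)$, all their inner products with $b_{k_j}$ have absolute value less than $o_j/2$.

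All $n$ of these events occur with probability at least $9/10$. In that case $o+U^*v\in W_j$ for the $j$th query $v$. By (P3), the simulation is then the true run on $\Psi$.

Moreover, $o+U^*\hat v\in W_{N+1}$, so the last $N$ coordinates of this point are at most $\beta\Delta/8$. Thus

$$\|\hat v-r\|\ge\sqrt N\,\beta\Delta/8\ge\sqrt{R\Delta}/23.$$

If $F$ is a gradient, (P3) shows that its potential is independent of $x_{j+1},\dots,x_n$ on the product set $W_j$. Function values can therefore be simulated in the same way. □

If $F$ is pseudomonotone, monotone, or the gradient of a convex function, then so is $\Psi$. Our first chain is monotone.

**Lemma 6.** *If $\beta\le1$, there is a monotone chain with constant $K=\beta^{-2}$.*

*Proof.* For $1\le i\le n$ put

$$a_i=\beta x_0-x_i,\qquad M_0=0,\qquad M_i=\max\{M_{i-1},a_i\},\qquad\lambda_i=M_i-M_{i-1}.$$

Define

$$A(x)=\sum_{i=1}^n\lambda_i(\beta e_0-e_i),\qquad F(x)=A(x)+x-P_Qx. \tag{9}$$

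Sorting two numbers is a nonexpansive map of $\mathbb R^2$, and it sends $(M_{i-1},a_i)$ to $(M_i,a_i-\lambda_i)$. Let primes denote values at a second point $x'$. Summing the $n$ resulting inequalities gives

$$(M_n-M_n')^2+\|(a-a')-(\lambda-\lambda')\|^2\le\|a-a'\|^2.$$

Since $\sum\lambda_i=M_n$ and $\beta\le1$, it follows that

$$\|A-A'\|^2\le2\langle\lambda-\lambda',a-a'\rangle=2\langle A-A',x-x'\rangle.$$

So $F$ is monotone and $3$-Lipschitz.

Both $A(x)$ and $x-P_Qx$ lie in $\mathscr O$. Hence $\|F(x)\|\ge\max\{\beta M_n,d_Q(x)\}$ and $Z=\{x\in Q:a\le0\}$. This gives (P2).

Projection onto $Q$ increases no $a_i$. Lowering the zeroth coordinate of $P_Qx$ by $\min\{\Delta,M_n/\beta\}$ therefore gives a point of $Z$. This proves (P1).

On $W_j$, (8) gives $a_i<a_j$ and $x_i>0$ for $i>j$. So $\lambda_i=0$ for these indices, and (P3) follows. □

For this chain, $\|\lambda\|$ can be much smaller than $\sum\lambda_i$, and then the residual is small. Pseudomonotonicity allows us to normalize a field, provided that its direction varies slowly. We now construct a field with this property.

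Let $n\ge3$, $\beta\le1/3$ and $T=2(n+1)$. Define $\ell>0$ by $\cosh(\ell/2)=T$, so that $1\le\ell\le2\log(2T)$. For $x_0>0$ put

$$\theta=\frac{\beta x_0}{\ell},\qquad a_0=d_Q(x),\qquad a_i=(\beta x_0-x_i)_+\quad(i\ge1),$$

$$\xi_i=a_i/\theta,\qquad h_i=\cosh\xi_i\quad(0\le i\le n).$$

Each $h_i$ has a locally Lipschitz gradient, being a smooth function of $a_i^2/\theta^2$. Since $T\ge7$, we have $\cosh(\ell/4)\ge2$ and so $\cosh(3\ell/4)\ge2T$. Thus, for $i\ge1$,

$$h_i\le T\ \Rightarrow\ x_i\ge\beta x_0/2,\qquad h_i\le2T\ \Rightarrow\ x_i\ge\beta x_0/4. \tag{10}$$

For $0\le\tau\le n$ define

$$w_i(\tau)=\min\{1,(\tau-i+1)_+\},\qquad\Phi_\tau=\sum_{i=0}^nw_i(\tau)h_i,$$

$$C_\tau=\{x:x_0>0,\ \Phi_\tau(x)\le T\}\ \cup\ \big(\{0\}\times\mathbb R_+^n\big).$$

In particular, $C_0=\{x:d_Q(x)\le\beta x_0/2\}$, and the sets $C_\tau$ decrease with $\tau$.

The function $(a,\theta)\mapsto\theta\cosh(a/\theta)$ is convex, and it is nondecreasing in $a\ge0$. Hence $x_0(\Phi_\tau-T)$ is convex on $\{x_0>0\}$. Every point $(0,y)$ with $y\ge0$ is the limit, as $u\downarrow0$, of the points $(u,y_1+\beta u,\dots,y_n+\beta u)\in C_\tau$. Since also $C_\tau\subset C_0$, the set $C_\tau$ is the closure of its convex part in $\{x_0>0\}$. So $C_\tau$ is closed and convex.

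Put $Z=C_n$. Since $h_i\ge1$, each $x\in C_0\setminus Z$ has a unique level $\tau(x)\in[0,n)$ with $\Phi_{\tau(x)}(x)=T$, and $\tau(\cdot)$ is locally Lipschitz. The vector

$$V(x)=\sum_iw_i(\tau(x))\nabla h_i(x)$$

is an outer normal to $C_{\tau(x)}$ at $x$.

**Lemma 7.** *On $C_0\setminus Z$ the field $V$ does not vanish, and $\nu=V/\|V\|$ satisfies $\|D\nu\|\le103/\theta$ almost everywhere.*

*Proof.* Fix $x$, let $j-1\le\tau(x)<j$, and abbreviate $w_i=w_i(\tau(x))$. Where $a_i=0$, the gradient of $h_i$ vanishes, and so does its Hessian almost everywhere. Where $a_i>0$, we have

$$p_i:=\theta\nabla\xi_i=q_i+\beta z_ie_0,$$

with

$$q_0=\nabla d_Q,\quad z_0=-\frac{a_0}{\beta x_0},\qquad q_i=-e_i,\quad z_i=\frac{x_i}{\beta x_0}\quad(i\ge1).$$

The $q_i$ are unit vectors in $\mathscr O$. On $C_0$ we have $-1/2\le z_i\le1$, so $\|p_i\|\le2$. Sums involving $p_i$, $q_i$ or $z_i$ below run over the indices with $a_i>0$.

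Put $\lambda_i=w_i\sinh\xi_i$ and $G=\theta V=\sum\lambda_ip_i$. Since $\sinh\xi\ge\cosh\xi-1$ for $\xi\ge0$,

$$\sum_i\lambda_i\ge T-(n+1)=n+1.$$

Hence $\|\lambda\|\ge1$, and

$$w_ih_i\le\lambda_i+1\le2\|\lambda\|. \tag{11}$$

By (10), $z_i\ge1/2$ for $1\le i<j$. Also $\lambda_i=0$ for $i>j$. Therefore

$$G':=G+\beta(\lambda_0+\lambda_j)e_0=\sum\lambda_iq_i+be_0,\qquad\text{where } b\ge\frac\beta2\sum\lambda_i\ge\frac{\beta T}4.$$

All terms on the right lie in $\mathscr O$, so $\|G'\|\ge\max\{\|\lambda\|,\beta T/4\}$. Moreover, $\|G'-G\|\le\sqrt2\,\beta\|\lambda\|\le\|G'\|/2$. It follows that

$$\Gamma:=\|\lambda\|+\beta T\le10\|G\|. \tag{12}$$

In particular, $V\ne0$.

The points of integer level lie on finitely many boundaries of convex sets, so they form a null set. Elsewhere, differentiating $\Phi_{\tau(x)}(x)=T$ gives $\nabla\tau=-V/h_j$. Thus, almost everywhere,

$$DV=\sum_iw_i\nabla^2h_i-h_j^{-1}\nabla h_j\otimes V.$$

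The last term has norm at most $2\|V\|/\theta$. Differentiating $a_i=\theta\xi_i$ twice gives

$$\theta^2\sum_iw_i\nabla^2h_i=\sum_iw_ih_i\,p_i\otimes p_i+\theta\sinh\xi_0\,\nabla^2d_Q-\frac\beta\ell\,(e_0\otimes G+G\otimes e_0),$$

where the middle term is absent if $a_0=0$. We bound the three terms in turn.

For a unit vector $k$, we have $\sum\langle q_i,k\rangle^2\le2$. Together with (11) and $\sum w_ih_i=T$, this gives

$$\sum w_ih_i\langle p_i,k\rangle^2\le8\|\lambda\|+2\beta^2T\le8\Gamma.$$

Since $0\preceq\nabla^2d_Q\preceq I/d_Q$, the middle term has norm at most $\sinh\xi_0/\xi_0\le h_0\le2\Gamma$. The third term has norm at most $\|G\|$.

By (12), the total is at most $101\|G\|$. Hence $\|DV\|\le103\|V\|/\theta$. Finally, $\|D\nu\|\le\|DV\|/\|V\|$. □

**Lemma 8.** *If $n\ge3$ and $\beta\le1/3$, there is a pseudomonotone chain with constant $K=6\ell/\beta$.*

*Proof.* Set $F=0$ on $Z$. On $C_0\setminus Z$ set

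$$F=g\nu,\qquad g=\theta\min\{1,\Phi_n/T-1\}>0.$$

Extend $F$ to the whole space by the normal map formula [12]

$$F(x)=F(P_{C_0}x)+x-P_{C_0}x. \tag{13}$$

*Lipschitz continuity.* On $C_0\setminus Z$ we have $\theta\|\nabla\Phi_n\|\le2\Phi_n$. Hence $\|\nabla g\|\le5$ almost everywhere, and Lemma 7 gives $\|DF\|\le108$. So $F$ is locally $108$-Lipschitz on $\operatorname{int}C_0\setminus Z$.

The map is continuous on $C_0$, since $g\to0$ on approaching $Z$. At the face $x_0=0$ this follows from $g\le\theta$. Integrating along segments shows that $F$ is $108$-Lipschitz on $C_0$. By (13), it is $109$-Lipschitz everywhere.

*Pseudomonotonicity.* For $\tau<0$ put $C_\tau=\{d_{C_0}\le-\tau\}$, and for $x\notin C_0$ put $\tau(x)=-d_{C_0}(x)$.

Let $x\notin C_0$ and $p=P_{C_0}x$. If $p_0=0$, then $F(p)=0$. Otherwise $\tau(p)=0$, and $V(p)$ generates the normal cone of $C_0$ at $p$. In both cases $F(p)$ is a nonnegative multiple of $x-p$. Therefore

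$$\|F(x)\|=\|F(P_{C_0}x)\|+d_{C_0}(x). \tag{14}$$

It follows that, at every $x\notin Z$, the vector $F(x)$ is a nonzero outer normal to $C_{\tau(x)}$.

Suppose that $\langle F(x),y-x\rangle\ge0$. We must show that $\langle F(y),x-y\rangle\le0$. This is clear if $y\in Z$. It also holds if $x\in Z$ or $\tau(x)\ge\tau(y)$, since then $x\in C_{\tau(y)}$. In the remaining case $\tau(x)<\tau(y)$, so $y$ is an interior point of $C_{\tau(x)}$. This forces $\langle F(x),y-x\rangle<0$, a contradiction.

*Property (P1).* By (14), it suffices to show that $d_Z(x)\le\min\{2\Delta,6\ell g/\beta\}$ for $x\in C_0\setminus Z$.

For such $x$ we have $x_0-\Delta\le a_0\le x_0/6$. The distance from $x$ to $\{0\}\times\mathbb R^n_+\subset Z$ is therefore at most $7x_0/6\le2\Delta$. This settles the case $g=\theta$.

Otherwise $\Phi_n(x)<2T$. By (10), all the $a_i$ vanish at $x'=(x_0/4,x_1,\dots,x_n)$. The convex function $x_0(\Phi_n-T)$ takes the value $x_0Tg/\theta$ at $x$ and the value $-x_0T/8$ at $x'$. So the segment $[x,x']$ meets $Z$ at a distance from $x$ of at most

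$$\frac{8g}{\theta}\cdot\frac{3x_0}4=\frac{6\ell g}\beta.$$

*Property (P2).* All the $a_i$ vanish at $(\Delta,\beta\Delta,\dots,\beta\Delta)$, so this point lies in $Z$. The second assertion follows from (10).

*Property (P3).* On $W_j$, the function $d_Q$ does not depend on the positive coordinates $x_j,\dots,x_n$. Let $x\in C_0\cap W_j$. If $x_0=0$, then $F(x)=0$. Otherwise there are two cases.

- If $x_j\ge\beta x_0/4$, then (8) gives $h_i=1$ and $\nabla h_i=0$ for all $i>j$.
- If $x_j<\beta x_0/4$, then $h_j>2T$ by (10). Hence $g=\theta$, $\tau(x)<j$, and $w_i(\tau(x))=0$ for all $i>j$.

In each case, $F(x)$ is determined by $x_0,\dots,x_j$ and is supported on these coordinates.

Finally, replacing a coordinate $x_i$, $i\ge1$, by a nonnegative number preserves membership in $C_0$. So on $W_j$ the projection $P_{C_0}$ leaves $x_j,\dots,x_n$ unchanged, and its other components do not depend on them. Formula (13) now gives (P3) on all of $W_j$. □

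**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\dim\mathscr H=\infty$, and let $\kappa\ge220$ be nonincreasing. For every $N\ge1$ and every method making $N$ queries, there is a problem satisfying $(H_1)$–$(H_4)$ on which the output obeys*

$$\|\hat v-r\|\ge\frac{c\,E_{\rm p}(N)}{\log(N+1)}$$

*with probability at least $9/10$. One can take $\mathscr S=\mathscr H$ and $B(v,t)=\langle\Psi(v),t-v\rangle$, with $\Psi$ pseudomonotone and $L$-Lipschitz.*

*Proof.* Any bifunction of this form satisfies $(H_1)$–$(H_3)$.

We first choose parameters in a way that applies to all three rates in (2). Write $E=E_*(N)$. A method may waste queries, and $E_*(220^2)/R$ is bounded below by a positive absolute constant. So we may assume $N\ge220^2$.

Then $\varphi_*(220,N)\le1$ and $E\ge R\varphi_*(220,N)$. Hence there is $K\ge1$ with

$$E=R\,\varphi_*(220K,N). \tag{15}$$

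For $\eta=E^2/(2R)$ we have $\sqrt{R\eta}<E$, so (2) forces $\kappa(\eta)\ge220K$. Lemma 5 therefore applies to every chain with $n=2N$, constant at most $K$, and

$$\Delta=\frac R{8N\beta^2}\le\frac{E^2}{8R}. \tag{16}$$

Now take $*={\rm p}$. If $K\ge18\ell$, use Lemma 8 with $\beta=6\ell/K$. This gives

$$\Delta=\frac{E^2}{288\cdot220^2\,\ell^2R}.$$

If $K<18\ell$, use Lemma 6 with $\beta=1$. This gives

$$\Delta=\frac{E^2}{8\cdot220^2K^2R}.$$

In both cases (16) holds, and $\sqrt{R\Delta}$ is at least an absolute constant times $E/\ell$. Since $\ell\le2\log(8N+4)$, Lemma 5 completes the proof. □

**Remark 4.** These operators factor through a finite-dimensional subspace. They therefore satisfy the weak continuity hypothesis of [17] as well.

## 5 Application to variational inequality and convex minimization problems

Let $B(v,t)=\langle\Psi(v),t-v\rangle$, where $\Psi$ is $L$-Lipschitz on $\mathscr H$. Among the problems satisfying $(H_4)$, consider two classes:

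- **(m)** $\Psi$ is monotone on $\mathscr H$.
- **(c)** $\Psi=\nabla f$ for a convex function $f$.

For class (c) we need a third chain. It uses a smoothed maximum of shifted affine functions, in the spirit of [6].

**Lemma 9.** *If $\beta^2\le4n$, there is a chain with constant $K=4n/\beta^2$ that is the gradient of a convex function.*

*Proof.* Put $\alpha=\beta\Delta/(4n)$ and $a_i=\beta x_0-x_i-i\alpha$ for $1\le i\le n$. Writing $\bar\lambda=\sum\lambda_i$, define

$$h(x)=\max\Big\{\langle\lambda,a\rangle-\tfrac12\|\lambda\|^2-\tfrac n2\bar\lambda^2:\ \lambda\ge0,\ \bar\lambda\le\alpha\Big\}.$$

With the unique maximizer $\lambda$, the gradient of the convex function $h+\frac12d_Q^2$ is the map $F$ of (9). The optimality conditions at two points give

$$\langle A-A',x-x'\rangle\ge\|\lambda-\lambda'\|^2+n(\bar\lambda-\bar\lambda')^2\ge\tfrac14\|A-A'\|^2.$$

So $F$ is $5$-Lipschitz.

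The maximizer has the form $\lambda_i=(a_i-\vartheta)_+$, where $\vartheta\ge n\bar\lambda$, with equality if $\bar\lambda<\alpha$. As in Lemma 6, $\|F\|\ge\max\{\beta\bar\lambda,d_Q\}$ and $Z=\{x\in Q:a\le0\}$. Since $n\alpha=\beta\Delta/4$, (P2) follows.

Let $M=\max_i(a_i)_+$. As in Lemma 6, $d_Z\le d_Q+\min\{\Delta,M/\beta\}$. If $\bar\lambda<\alpha$, then $M\le(n+1)\bar\lambda$. Otherwise $\Delta=4n\bar\lambda/\beta$. In both cases $\min\{\Delta,M/\beta\}\le K\|F\|$, which proves (P1).

On $W_j$ we have $a_i<a_j-\alpha$ for $i>j$. Thus $\lambda_i>0$ would imply $\lambda_j>\alpha$, which is impossible. The partial derivatives of $h+\frac12d_Q^2$ with indices $i>j$ therefore vanish on $W_j$, and (P3) follows. □

The upper bounds in the next theorem come from classical Tikhonov regularization [3].

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for $*\in\{{\rm m,c}\}$.*

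*(i) One deterministic method, which knows only $L$ and $\mathscr S$, has error at most $C\,E_*(N)$ after $N$ queries. This holds for every $N$ and every problem of class $(*)$.*

*(ii) Suppose that $\dim\mathscr H=\infty$ and $\kappa\ge220$. For every method making $N$ queries, there is a problem of class $(*)$ with $\mathscr S=\mathscr H$ on which the error is at least $c\,E_*(N)$ with probability at least $9/10$.*

*Proof.* **(i)** For $0<\lambda\le1$, let $x_\lambda$ solve the variational inequality of $\Psi+\lambda LI$ on $\mathscr S$. Monotonicity gives $\langle x_\lambda,r-x_\lambda\rangle\ge0$. Hence

$$\|x_\lambda\|^2+\|x_\lambda-r\|^2\le R^2,\qquad\|x_\lambda-r\|^2\le\langle r,r-x_\lambda\rangle.$$

Since $x_\lambda=P_{\mathscr S}(x_\lambda-\Psi(x_\lambda)/L-\lambda x_\lambda)$, we have $\operatorname{res}(x_\lambda)\le\lambda R$. Lemma 2 now yields

$$\|x_\lambda-r\|\le b(\lambda):=\min\Big\{R,\ \inf_{\eta>0}\big(\sqrt{R\eta}+R\sqrt{\kappa(\eta)\lambda}\big)\Big\}.$$

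Put $\lambda_j=4^{-j}$ and $b_j=b(\lambda_j)$. Then $b_0=R$ and $b_{j-1}\le2b_j$.

Start at $z_0=P_{\mathscr S}(0)$, for which $\|z_0-r\|\le R$. Obtain $z_j$ from $z_{j-1}$ by applying Lemma 3 to $\Psi+\lambda_jLI$. By induction,

$$\|z_j-r\|\le b_j+\tfrac15(2b_{j-1}+b_j)\le2b_j.$$

The costs of the stages grow geometrically. The last stage completed within $N$ queries therefore has $\lambda_j=O(1/N)$ in class (m) and $\lambda_j=O(1/N^2)$ in class (c). This proves (i).

**(ii)** As in the proof of Theorem 2, assume $N\ge220^2$ and choose $K$ by (15). In class (m), use Lemma 6 with $\beta^2=1/K$. In class (c), use Lemma 9 with $\beta^2=8N/K$. The resulting values of $\Delta$ are, respectively,

$$\frac{E^2}{8\cdot220\,R}\qquad\text{and}\qquad\frac{E^2}{64\cdot220\,R}.$$

Both satisfy (16), so Lemma 5 gives the claim. □

So far the hard problem depends on $N$. This leaves open the possibility of linear convergence on each fixed problem, with constants depending on the problem. The next result rules that out.

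**Corollary 1.** *Let $\dim\mathscr H=\infty$ and $\kappa\equiv220$, and let $0<\alpha_N\to0$. Suppose that a method returns a point $\hat v_N$ after $N$ queries, for every $N$. Then there is a single problem of class (m) on which, with probability at least $9/10$,*

$$\|\hat v_N-r\|\ge\alpha_N/\sqrt N\quad\text{for infinitely many }N.$$

*Proof.* For $l\ge1$ put $R_l=2^{-l}R$, and choose increasing $N_l$ with $\alpha_{N_l}\le R_l/66$. Take the chain of Lemma 6 with $n_l=2N_l$, $\beta=1$ and $\Delta_l=R_l/(8N_l)$.

Embed these chains as in Lemma 5, with radii $R_l$, using disjoint infinite subsets of an orthonormal sequence. Let $\Psi=\sum_l\Psi^l$ be the orthogonal sum of the resulting operators. The sum converges because $\|\Psi^l(0)\|\le LR_l$, and the same is true of the sums of the truncated operators $\Psi^l_j$.

The operator $\Psi$ is monotone and $L$-Lipschitz. Squared distances and squared residuals add over the blocks, so $(H_4)$ holds.

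Run the selection of directions from Lemma 5 simultaneously in all blocks. Answer the $j$th query with $\sum_l\Psi_j^l$, where $\Psi_j^l=\Psi^l$ for $j\ge n_l$. Allow failure probability $2^{-l}/(10n_l)$ for each choice in block $l$.

With probability at least $9/10$, no choice fails, and the simulation is the true run. For every $l$, block $l$ then contributes at least $R_l/(23\sqrt{8N_l})\ge\alpha_{N_l}/\sqrt{N_l}$ to the error of $\hat v_{N_l}$. □

## 6 Illustrations

Table 1 evaluates (2) for the two standard error bounds. Entries in the middle column are capped at $R$. In the last column, $R$, $\kappa_0$ and $p$ are fixed.

Table 1: Optimal worst-case distance to $r$ after $N$ queries, for $\dim\mathscr H=\infty$ and $\kappa\ge220$. The last row is determined up to a factor $\log N$.

| Class | Linear error bound | Hölder error bound of order $p$ |
|---|---|---|
| Smooth convex minimization | $R\sqrt\kappa/N$ | $N^{-1/p}$ |
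| Monotone variational inequalities | $R\sqrt{\kappa/N}$ | $N^{-1/(2p)}$ |
| Pseudomonotone equilibrium problems | $R\kappa/\sqrt N$ | $N^{-1/(4p-2)}$ |

For $p=2$, accuracy $\varepsilon$ costs about $\varepsilon^{-2}$, $\varepsilon^{-4}$ and $\varepsilon^{-6}$ queries, respectively.

**Remark 5.** The Nash–Cournot test problem of [17] has a unique solution, because its matrix $P+Q$ is positive definite. No selection among solutions is needed there. In general, summable weights lose the minimum-norm property: for $B=0$, $\mathscr S=\mathscr H$ and $\gamma_m=0$, the iterates tend to $v_1\prod_m(1-\delta_m)$, whereas $r=0$. The weights $1/(m+1)$ give the largest error in [17, Table 1]. By Theorems 1 and 2, they are nevertheless optimal in the worst case, up to a logarithmic factor.

## 7 Conclusions

Under an error bound, anchoring with weights $1/(m+1)$ is nearly optimal for computing the minimum-norm solution of a pseudomonotone Lipschitz-type equilibrium problem. In infinite dimensions and for $\kappa\ge220$, no choice of inertia, step sizes, memory or randomization gains more than a logarithmic factor in the worst case. Monotonicity improves the Hölder exponent when $p>1$, and a convex potential improves it further. For these two classes the rates are sharp up to absolute constants. We have not determined whether the logarithm in Theorem 2 can be removed, and we have not optimized the constant $220$.
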